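\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}
{{\bf Proof:}}
{\qquad \hspace*{\fill} $\Box$}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

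\begin{document}

\title{Control sets of nonlinear systems near a hyperbolic equilibrium. Persistence and resonance.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all the control sets, including those with empty interior, of the control-affine systems on $\R^n$ that are $C^2$-close to a generic hyperbolic linear system whose control range is a polytope. Besides one control set with nonempty interior, there are finitely many equilibria and one bang-bang periodic orbit for each unstable pair of complex eigenvalues. The same list holds near an equilibrium with generic linearization when the control range is small. Among hyperbolic linear systems in general position, we characterize those whose numbers of one-point and of other control sets survive all small perturbations. One of the obstructions is nonlinear. If the real part of an unstable complex eigenvalue is twice that of another eigenvalue then, under nondegeneracy conditions, an arbitrarily small cubic term moves the periodic orbit into the interior of the main control set.
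\end{abstract}

\section{Introduction}

Let $A$ and $B$ be real matrices of sizes $n\times n$ and $n\times m$, and let $\Omega\subset\R^m$ be a compact convex polytope with nonempty interior, which need not contain the origin. We study the family of ODEs
\begin{flalign*}
&&\dot{x}=F(x,u):=Ax+Bu+R(x,u), \;\;\;\;u\in\Omega,&&\hspace{-1cm}\left(\Sigma_R\right)
\end{flalign*}
where $R(x,u)=r_0(x)+\sum_{i=1}^m u_ir_i(x)$, the maps $r_i:\R^n\to\R^n$ are $C^2$, and
$$\|R\|:=|r_0(0)|+\sum_{i\geq 1}\sup|r_i|+\sum_{i\geq 0}\sup\left(|Dr_i|+|D^2r_i|\right)$$
is small. For $R=0$ we get a linear control system (LCS) $\Sigma_0$. Small changes of $A$ and $B$ are perturbations of this kind. So is, after a dilation and a cut-off, any control-affine system with small controls near an equilibrium.

A control set is a maximal region of approximate controllability. Most of the theory concerns control sets with nonempty interior. A controllable LCS with $0\in\inner\Omega$ has exactly one of them \cite[Example 3.2.16]{CK}, and exactly one chain control set \cite{CSV}. Colonius and Spadini \cite{CS} proved a nonlinear counterpart: near a hyperbolic equilibrium with controllable linearization, a small control range produces exactly one local control set with nonempty interior.

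Ayala, Da Silva and Mamani \cite{ADM} showed that this is not the whole list. For a planar LCS with one input and an unstable focus, the main control set is bounded by a periodic orbit made of two spiral arcs, and this orbit is a second control set. Planar systems with real eigenvalues are treated in \cite{ADR}; see also \cite{HLQ} for the bang-bang description of null controllable regions. Such a thin control set looks fragile, since one trajectory leading from it into the main control set destroys it. This raises the question of whether the linearization determines \emph{all} the control sets near a hyperbolic equilibrium.

On surfaces, the structural stability of generic control systems is due to Davydov \cite{Davydov}. In higher dimension, Kourliouros et al.\ \cite{KLR} prove that smooth boundaries of minimal invariant sets persist, for maps with noise in a ball and under a normal hyperbolicity assumption. We know of no earlier result that lists the control sets with empty interior of nonlinear systems near an equilibrium in dimension $n\geq 3$.

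We answer the question in terms of the following conditions. An eigenvalue is \emph{unstable} if its real part is positive, and $\EC$ is the set of unit vectors parallel to the edges of $\Omega$.
\begin{itemize}
\item[(H0)] $A$ is hyperbolic, that is, it has no eigenvalue on the imaginary axis, and $(A,Be)$ is controllable for every $e\in\EC$.
\item[(H1)] The unstable eigenvalues are simple, and two of them have the same real part only if they are conjugate.
\item[(H2)] If $\lambda+i\mu$ is an unstable eigenvalue with $\mu\neq0$, then no eigenvalue has real part $\lambda/2$.
\end{itemize}
The second half of (H0) is the general position condition of \cite{Pontryagin}; for one input it is the Kalman condition. Let $l$ be a left eigenvector for an unstable eigenvalue. If the eigenvalue is real, take $l$ real. The functions $v\mapsto\pm lBv$ then attain their minima on $\Omega$ at two vertices, and we let $\VC$ be the set of all vertices obtained in this way. If the eigenvalue is $\lambda+i\mu$ with $\mu>0$, the minimizer $u^0_\lambda(t)$ of $v\mapsto\re(\rme^{-i\mu t}l)Bv$ is a periodic control, well defined up to a time shift.
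\begin{itemize}
\item[(H3)] No two of the controls $u^0_\lambda$ are time shifts of each other.
\end{itemize}
Condition (H3) holds if the frequencies $\mu$ are distinct, and for one input it is equivalent to this. All four conditions hold on an open and dense set of pairs $(A,B)$.

Under (H0)--(H2) and for small $\|R\|$, the control sets of $\Sigma_R$ are exactly the following (Theorem \ref{main}): one set $D$ with nonempty interior, one equilibrium for each vertex in $\VC$, and one bang-bang periodic orbit for each unstable complex pair. Under (H3) these orbits are distinct. The conditions are sharp. Given (H0), the number of one-point control sets and the number of other control sets are both the same for all small $R$ if and only if (H1), (H2) and (H3) hold (Theorem \ref{criterion}).

Condition (H2) plays no role for the linear system itself. When it fails, and under a nondegeneracy condition, the sign of an explicit integral decides whether the periodic orbit remains a control set or is absorbed by $\inner D$ (Theorem \ref{resonance}). For instance, for fixed $a\in\R$ and small $\rho>0$, the system
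\begin{equation}\label{example}
\dot z=(2+i)z+a\,y^2z+u,\qquad \dot y=y+u,\qquad (z,y)\in\C\times\R,\quad u\in[-\rho,\rho],
\end{equation}
has four control sets near the origin if $a\geq0$, and three if $a<0$.

The last section treats small control ranges. We obtain all the control sets near an equilibrium whose linearization satisfies (H0)--(H2). We also obtain all of them on a compact manifold, when the chain recurrent set of the drift consists of finitely many such equilibria.

\bigskip

{\bf Notations:} The set $\UC$ of measurable functions $\R\to\Omega$ is compact and metrizable in the weak$^*$ topology. The solutions are denoted by $\varphi(t,x,u)$, and $\OC^+(x)$, $\OC^-(x)$ are the sets of points reachable from $x$ and controllable to $x$. We write $F(x,u)=F(x,0)+G(x)u$. Covectors are rows. The stable and unstable subspaces of $A$ are $L^s$, $L^u$, with components $x^s$, $x^u$. For a function $\eta$ of time, $|\eta|_k$ is the supremum of $|\eta|$ on the part of $[k,k+1]$ where it is defined. We always assume (H0), and that $\|R\|\leq\ep$ with $\ep$ small enough. The constants $C,\kappa>0$ may change from line to line and, unless stated otherwise, depend only on $A$, $B$ and $\Omega$.

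\section{Geometric properties of extremals in $\R^n$}

This section studies the bounded trajectories that satisfy the maximum principle, with a bounded covector, for all positive times. We show that they converge to finitely many equilibria and periodic orbits. Under (H2), no other bounded trajectory can branch off from them at a late time.

\subsection{Bounded solutions}

The next two lemmas are standard consequences of hyperbolicity \cite{Coppel}.

\begin{lemma}\label{dichotomy}
Let $M$ be a hyperbolic matrix and $1\leq q\leq\infty$. There are $C,\ep_1>0$, depending on $M$ and $q$, such that every absolutely continuous $\eta$ on $[0,T]$ with $|\dot\eta-M\eta|\leq\ep_1|\eta|+h$, $h\geq0$, satisfies
$$\big\|(|\eta|_k)_k\big\|_{\ell^q}\leq C\left(|\eta^s(0)|+|\eta^u(T)|+\big\|(h_k)_k\big\|_{\ell^q}\right),\qquad h_k:=\int_{[k,k+1]\cap[0,T]}h.$$
Here $0\leq k<T$ and the components refer to $M$. If $q=\infty$ and $\eta$ is bounded, either end of the interval may be infinite, and its term is then omitted.
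\end{lemma}

\begin{proof}
Integrate the stable component forward and the unstable one backward. For some $\kappa>0$ this gives
$$|\eta|_k\leq C\Big(\rme^{-\kappa k}|\eta^s(0)|+\rme^{-\kappa(T-k)}|\eta^u(T)|+\sum_j\rme^{-\kappa|k-j|}(\ep_1|\eta|_j+h_j)\Big).$$
Apply Young's inequality for convolutions and absorb the term with $\ep_1$.
\end{proof}

\begin{lemma}\label{bounded}
For every $u\in\UC$ it holds that:
\begin{itemize}
\item[(a)] There is a unique solution $\gamma_u$ bounded on $\R$. It satisfies $|\gamma_u-\gamma^0_u|\leq C\ep$, where $\gamma_u^0$ is the corresponding solution of $\Sigma_0$.
\item[(b)] For each $a\in L^s$ there is a unique solution $y$ bounded on $[0,\infty)$ with $y^s(0)=a$.
\item[(c)] Two solutions with control $u$ that are bounded on a half-line are asymptotic at its infinite end.
\end{itemize}
The values at time $0$ of the solutions in (a) and (b) are continuous in $u$.
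\end{lemma}

\begin{proof}
Since $R$ is $C\ep$-Lipschitz in $x$, the Lyapunov--Perron integral equations are contractions on bounded functions. This gives (a) and (b). For (c), apply Lemma \ref{dichotomy} with $q=1$ to the difference of the solutions on longer and longer intervals. Finally, if $u_j\to u$, the corresponding solutions are uniformly bounded and equi-Lipschitz. As $F$ is affine in $u$, any limit is a bounded solution with control $u$. Continuity follows from uniqueness.
\end{proof}

\medskip

We put $K:=2+\sup_{u,t}|\gamma^0_u(t)|$, so that $|\gamma_u|\leq K-1$. For a constant control $v$, the solution $\gamma_v$ is an equilibrium, which we denote by $x_v$.

\subsection{The extremals associated with an eigenvalue}

From here until the end of Section \ref{secres} we assume (H1). Let $\Lambda$ be the set of real parts of the unstable eigenvalues, and $\Lambda_c\subset\Lambda$ the subset coming from complex pairs. Then $L^u=\bigoplus_{\lambda\in\Lambda}L_\lambda$ with invariant subspaces $L_\lambda$ of dimension $1$ or $2$. Choose linear coordinates in which $L^s$ and the $L_\lambda$ are mutually orthogonal, $\langle Ax,x\rangle\leq\lambda_0|x|^2$ on $L^s$ for some $\lambda_0<0$, and
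$$A|_{L_\lambda}=\left(\begin{array}{cc}\lambda&-\mu\\ \mu&\lambda\end{array}\right),\quad\mu>0,\qquad\mbox{ for }\lambda\in\Lambda_c.$$
We denote by $p_\lambda$ the component of a covector $p$ on $L_\lambda$.

\begin{definition}
An \emph{extremal} is a triple $(x,u,p)$, where $x$ is a solution with control $u$, and $p\neq0$ satisfies, for almost every $t$,
$$\dot p=-p\,D_xF(x,u)\qquad\mbox{ and }\qquad p\,G(x)u=\min_{v\in\Omega}p\,G(x)v.$$
For $\lambda\in\Lambda$, it is a \emph{$\lambda$-extremal} if $|x|\leq K$ and $|p-p_\lambda|\leq\delta|p_\lambda|$ at all times.
\end{definition}

The small number $\delta\in(0,1)$ is fixed in the next lemma, and $\ep$ is chosen after it. Along a $\lambda$-extremal we write
$$p=w\,(\omega+z),\qquad w:=|p_\lambda|,\qquad\omega:=p_\lambda/w,\qquad|z|\leq\delta.$$
If $\dim L_\lambda=1$, then $\omega$ is constant. If $\dim L_\lambda=2$, then $\omega=\omega(\theta):=(\cos\theta,\sin\theta)$. With $J:=-(\omega+z)D_xR(x,u)$, which is $O(\ep)$, the equation for $p$ becomes
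\begin{equation}\label{polar}
\begin{gathered}
\dot w/w=-\lambda+\langle J,\omega\rangle,\qquad\dot\theta=\mu+\langle J,\omega'(\theta)\rangle,\\
\dot z=z(\lambda-A)+(J-J_\lambda)-\langle J,\omega\rangle z.
\end{gathered}
\end{equation}
In particular $w$ changes by a bounded factor on unit intervals, and
\begin{equation}\label{decay}
w(T)\leq\rme^{-\lambda(T-t)/2}w(t)\qquad\mbox{ for }t\leq T.
\end{equation}
For $\Sigma_0$ and $\lambda\in\Lambda_c$, the control $u^0_\lambda(t)$ is the minimizer of $\omega(\mu t)B$. We denote its periodic solution by $\gamma^0_\lambda$, and the orbit of this solution by $\Gamma^0_\lambda$.

The next growth estimate is of a kind familiar in the stability theory of bang-bang controls \cite{Felgenhauer}.

\begin{lemma}\label{growth}
If $\delta$ is small, every $\lambda$-extremal satisfies, for all $v\in\UC$ and all intervals $[t,t+1]$ in its domain,
$$\int_t^{t+1}p\,G(x)(v-u)\geq\kappa\,w(t)\left(\int_t^{t+1}|v-u|\right)^{\dim L_\lambda}.$$
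If $\dim L_\lambda=1$, then $u$ is constant and equal to the vertex that minimizes $\omega B$.
\end{lemma}

\begin{proof}
For a covector $c$ on $\R^m$ put $\gap(c):=\min_{e\in\EC}|ce|$. If $\gap(c)>0$, the minimizer $u$ of $c$ on $\Omega$ is unique and is a vertex. Every difference $v-u$, $v\in\Omega$, is then a nonnegative combination of the directions of the edges leaving $u$. Hence
\begin{equation}\label{edge}
c(v-u)\geq\gap(c)\,|v-u|.
\end{equation}
This also holds for any minimizer when $\gap(c)=0$. We apply it to $c=(\omega+z)G(x)=\omega B+O(\delta+\ep)$. By (H0), each $Be$ has a nonzero component in $L_\lambda$. If $\dim L_\lambda=1$, it follows that $\gap(c)\geq\kappa$ and that $c$ has the same minimizer as $\omega B$. This settles that case.

If $\dim L_\lambda=2$, then $\omega(\theta)Be=a_e\cos(\theta-\theta_e)$ with $a_e>0$. Call a Lipschitz curve $c(\theta)$ \emph{regular} if $c-\omega B$ and its derivative are bounded by $\frac14\min_ea_e$. For such a curve, $|ce|\geq a_e/4$ where $|\cos(\theta-\theta_e)|\geq1/2$. On each of the remaining intervals, the derivative of $ce$ has constant sign and modulus at least $a_e/2$. Thus the zeros of $\gap(c)$ are isolated. Moreover, in an interval $I$ of bounded length, the set $\{\gap(c)\leq s\}$ has measure at most $Cs$ for all $s>0$. By (\ref{edge}), the minimizer $u(\theta)$ satisfies $\int_Ic(v-u)\geq s\left(\int_I|v-u|-Cs\right)$. The best choice of $s$ gives
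\begin{equation}\label{quadratic}
\int_Ic\,(v-u)\geq\kappa\left(\int_I|v-u|\right)^2.
\end{equation}
Along a $\lambda$-extremal, $\dot x$ is bounded, $\dot z=O(\delta+\ep)$ and $\dot\theta=\mu+O(\ep)$. So $c$ is a regular curve for small $\delta$, and the lemma follows by changing the variable from $\theta$ to $t$.
\end{proof}

\begin{proposition}\label{periodic}
The $\lambda$-extremals defined on all of $\R$ are as follows.
\begin{enumerate}
\item If $\dim L_\lambda=1$, their trajectories are exactly the two equilibria $x_v$, where $v$ minimizes $\pm\omega B$.
\item If $\dim L_\lambda=2$, there is exactly one, $(\gamma,u,p)$, up to time shifts and positive multiples of $p$. The triple $(\gamma,u,p/w)$ is periodic with period $2\pi/\mu+O(\ep)$, the control is piecewise constant with values in the vertices, and the orbit $\Gamma_\lambda:=\gamma(\R)$ is not a point. On each interval of fixed length, this triple is $O(\ep)$-close to a time shift of $(\gamma^0_\lambda,u^0_\lambda,\omega(\mu\,\cdot))$, in $L^1$ for the control and uniformly for the other entries.
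\end{enumerate}
\end{proposition}

\begin{proof}
1. By Lemma \ref{growth} the control is constant, so the trajectory is $x_v$. Conversely, $D_xF(x_v,v)=A+O(\ep)$ has a real left eigenvector close to $\pm\omega$, and it provides the covector.

2. We use $\theta$ as the independent variable. By (\ref{polar}),
\begin{equation}\label{theta}
\frac{dx}{d\theta}=\frac{Ax+Bu}{\mu}+X(\theta,x,z,u),\qquad\frac{dz}{d\theta}=\frac{z(\lambda-A)}{\mu}+Z(\theta,x,z,u).
\end{equation}
The maps $X,Z$ are $2\pi$-periodic in $\theta$. On $|x|\leq K$, $|z|\leq\delta$, $u\in\Omega$, both they and their Lipschitz constants in $(x,z,u)$ are $O(\ep)$. By (H1), $\lambda-A$ is hyperbolic on the covectors that vanish on $L_\lambda$. As in Lemma \ref{bounded}, each $u\in\UC$, now regarded as a function of $\theta$, determines a unique solution $(x_u,z_u)$ of (\ref{theta}) that stays in this region for all $\theta$. It satisfies $z_u=O(\ep)$. With $\|u\|_*:=\sup_k\int_k^{k+1}|u|$, Lemma \ref{dichotomy} gives
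$$\|x_u-x_{\tilde u}\|_\infty\leq C\|u-\tilde u\|_*\qquad\mbox{ and }\qquad\|z_u-z_{\tilde u}\|_\infty\leq C\ep\|u-\tilde u\|_*.$$
Since $DG=O(\ep)$, the curves $c_u:=(\omega+z_u)G(x_u)$ are regular and satisfy
$$\|c_u-c_{\tilde u}\|_\infty\leq C\ep\|u-\tilde u\|_*.$$
Let $\Psi u$ be the minimizer of $c_u$. On each unit interval $I$, inequality (\ref{quadratic}) and the minimality of $\Psi\tilde u$ imply
$$\kappa\left(\int_I|\Psi\tilde u-\Psi u|\right)^2\leq\int_Ic_u(\Psi\tilde u-\Psi u)\leq\int_I(c_u-c_{\tilde u})(\Psi\tilde u-\Psi u).$$
Therefore $\|\Psi u-\Psi\tilde u\|_*\leq C\ep\|u-\tilde u\|_*$, and $\Psi$ has a unique fixed point in the complete space $(\UC,\|\cdot\|_*)$.

Every $\lambda$-extremal on $\R$ gives a fixed point. Conversely, a fixed point gives a $\lambda$-extremal, because $t$ and $w$ can be recovered from (\ref{polar}). Since $\Psi$ commutes with the shift by $2\pi$, the fixed point is periodic. It is piecewise constant because $\gap(c_u)$ has isolated zeros. The last displayed inequality, with $\omega B$ in place of $c_{\tilde u}$, shows that it is $O(\ep)$-close to the minimizer of $\omega B$. The closeness of the other entries follows from (\ref{theta}) and $\dot\theta=\mu+O(\ep)$.

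Finally, $\Gamma^0_\lambda$ is not a point. Otherwise $Bu^0_\lambda$ would be a constant vector minimizing both $\omega(\theta)$ and $-\omega(\theta)$ on $B\Omega$ for all $\theta$, which contradicts $a_e>0$. Hence $\Gamma_\lambda$ is not a point either.
\end{proof}

\medskip

We call the two sets $\{x_v\}$ of item 1, or the orbit $\Gamma_\lambda$ of item 2, the \emph{cycles} of $\lambda$.

\begin{proposition}\label{limit}
Let $(x,u,p)$ be an extremal on $[0,\infty)$ with $x$ and $p$ bounded. Then it is a $\lambda$-extremal for large $t$, for some $\lambda\in\Lambda$. Any sequence of its time shifts by $t_j\to\infty$, with $p$ divided by $w(t_j)$, has a subsequence converging to a $\lambda$-extremal on $\R$, locally uniformly in $(x,p)$ and weakly$^*$ in $u$. In particular, the limit set of $x$ is contained in a cycle of $\lambda$.
\end{proposition}

\begin{proof}
By Lemma \ref{bounded}, $|x|\leq K$ for large $t$. Write $\Lambda=\{\lambda_1<\dots<\lambda_r\}$. For $0\leq j\leq r$, let $P_j$ be the norm of the component of $p$ on $L^s\oplus L_{\lambda_1}\oplus\dots\oplus L_{\lambda_j}$, and $Q_j$ the norm of the complementary component. Then
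$$\dot P_j\geq-\lambda_jP_j-C\ep|p|\qquad\mbox{ and, for }j<r,\qquad\dot Q_j\leq-\lambda_{j+1}Q_j+C\ep|p|.$$
Put $\sigma=\delta/4$. As long as $\sigma\leq P_j/Q_j\leq1/\sigma$, the derivative of $\log(P_j/Q_j)$ is at least $(\lambda_{j+1}-\lambda_j)/2$. Hence either $P_j<\sigma Q_j$ for all $t$, or $Q_j<\sigma P_j$ for all large $t$. The second alternative holds for $j=r$. It fails for $j=0$, since it would make $P_0$ grow exponentially. If $j$ is the first index for which it holds, then for large $t$
$$|p-p_{\lambda_j}|\leq P_{j-1}+Q_j\leq2\sigma|p|,\qquad\mbox{ and so }\qquad|p-p_{\lambda_j}|\leq\delta|p_{\lambda_j}|.$$

The normalized shifts of $(x,p)$ are bounded and equi-Lipschitz on compact intervals, which gives the convergent subsequence. The differential equations and the minimum condition are affine in $u$, so their integrated forms pass to the limit. The last assertion follows from Proposition \ref{periodic}, since $\omega$ is constant when $\dim L_\lambda=1$.
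\end{proof}

\subsection{Rigidity of the extremals}

Let $(x,u,p)$ be a $\lambda$-extremal on $[0,\infty)$, and let $y$ be any solution with $y(0)=x(0)$ and control $v$. For $T\in\N$ we put
$$\xi:=y-x,\qquad w_k:=w(k),\qquad a_k:=\int_k^{k+1}|v-u|,\qquad b_T:=w(T)\left(1+|\xi(T)|^3\right).$$
Sums over $k$ run from $0$ to $T-1$. We use two relations between these quantities. First, differentiating $p\,\xi$ gives
\begin{equation}\label{identity}
\begin{gathered}
p(T)\xi(T)=\int_0^Tp\,G(x)(v-u)+\int_0^Tp\,\mathcal{N},\\
\mathcal{N}:=R(y,u)-R(x,u)-D_xR(x,u)\xi+(G(y)-G(x))(v-u).
\end{gathered}
\end{equation}
This identity is also valid for real $T$. Second, for $1\leq q\leq3$, the function $\eta=w^{1/q}\xi$ satisfies
\begin{equation}\label{weighted}
|\dot\eta-(A-\lambda/q)\eta|\leq C\ep|\eta|+Cw^{1/q}|v-u|.
\end{equation}
Call $q$ \emph{admissible} if no eigenvalue of $A$ has real part $\lambda/q$. All but finitely many $q$ are admissible. For a fixed admissible $q$, Lemma \ref{dichotomy} yields
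\begin{equation}\label{lq}
\sum_kw_k|\xi|_k^q\leq C\Big(b_T+\sum_kw_ka_k^q\Big).
\end{equation}
For $q=2$ this uses the shift of the spectrum by half the rate of the weight, as in exponentially weighted linear-quadratic problems \cite{AM}.

\begin{definition}
We say that $\lambda\in\Lambda$ is \emph{rigid} for $\Sigma_R$ if every $\lambda$-extremal on a positive half-line has the following property, once the time origin is moved to any sufficiently late instant. There are $C_1>0$, $q\in[1,3]$ and $\ell\in\N$, which may depend on $R$, such that for every solution $y$ with $y(0)=x(0)$,
\begin{equation}\label{rigid}
w(t)|\xi(t)|^q\leq C_1\,b_T\qquad\mbox{ whenever }\;0\leq t\leq T\in\ell\N.
\end{equation}
\end{definition}

\begin{proposition}\label{rigidity}
The number $\lambda\in\Lambda$ is rigid in each of the following cases:
\begin{itemize}
\item[(a)] $\dim L_\lambda=1$;
\item[(b)] $\dim L_\lambda=2$ and no eigenvalue has real part $\lambda/2$;
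\item[(c)] $R=0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take an admissible $q\in(1,2]$ in case (a), and $q=2$ in case (b). Put $S=\sum w_ka_k^q$. Since the $a_k$ are bounded, Lemma \ref{growth} shows that the first integral in (\ref{identity}) is at least $\kappa S$. Moreover,
$$|\mathcal{N}|\leq C\ep\min(1,|\xi|)\left(|\xi|+|v-u|\right)\leq C\ep\left(|\xi|^q+|\xi|^{q-1}|v-u|\right).$$
By Young's inequality and (\ref{lq}),
$$\left|\int_0^Tp\,\mathcal{N}\right|\leq C\ep\sum_kw_k\left(|\xi|_k^q+a_k^q\right)\leq C\ep(b_T+S).$$
As $|p(T)\xi(T)|\leq Cb_T$, identity (\ref{identity}) gives $\kappa S\leq Cb_T+C\ep S$. Hence $S\leq Cb_T$, and (\ref{rigid}) follows from (\ref{lq}).

In case (c) we have $\mathcal{N}=0$, so $\sum w_ka_k^2\leq Cb_T$. It is then enough to use (\ref{lq}) with an admissible $q\in(2,3]$.
\end{proof}

\section{Perturbations of linear control systems on $\R^n$}

\begin{definition}\label{control}
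A \emph{control set} is a nonempty set $D'\subset\R^n$ that is maximal among the sets with the following properties:
\begin{itemize}
\item[(a)] each $x\in D'$ admits $u\in\UC$ with $\varphi(t,x,u)\in D'$ for all $t\geq0$;
\item[(b)] $D'\subset\overline{\OC^+(x)}$ for each $x\in D'$.
\end{itemize}
\end{definition}

The relation $y\in\overline{\OC^+(x)}$ is transitive. Consequently, distinct control sets are disjoint, and each nonempty set with properties (a) and (b) lies in a control set. This applies to every equilibrium and every periodic orbit.

\subsection{The control set with nonempty interior}

Fix $\bar u\in\inner\Omega$, put $\bar x:=x_{\bar u}$, and define
$$E:=\{\gamma_u(0):u\in\UC\},\qquad W:=\OC^-(\bar x),\qquad D_0:=\OC^+(\bar x)\cap W,\qquad D:=E\cap W.$$
The set $E$ is compact by Lemma \ref{bounded}. The linearization at $(\bar x,\bar u)$ is close to $(A,B)$, hence controllable. By the linear test for local controllability \cite{LM}, $\bar x$ is an interior point of $\OC^+(\bar x)$ and of $W$. So these two sets are open, and so is $D_0$.

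The next result is essentially known (compare \cite{CS}, \cite{Kawan}). We prove it in the form that we need.

\begin{proposition}\label{interior}
The set $D$ is the only control set of $\Sigma_R$ with nonempty interior. Moreover, $D_0\subset D$ and $\overline{D_0}=\overline D=E$. Every other control set is contained in the compact set $E\setminus W$.
\end{proposition}

\begin{proof}
\begin{itemize}
\item[\bf Step 1:] $\overline{D_0}=E$.

Each point of $D_0$ lies on a periodic trajectory through $\bar x$, so $D_0\subset E$. If $u=\bar u$ outside a compact interval, then $\gamma_u(t)\to\bar x$ as $t\to\pm\infty$, and hence $\gamma_u(0)\in D_0$. Such controls are dense in $\UC$.

\item[\bf Step 2:] Every set $D'$ with properties (a) and (b) is contained in $E$.

Let $x(t)$, $t\geq0$, be a trajectory in $D'$. For each $j\in\N$, follow it up to time $j$ and then return to within $1/j$ of $x(0)$. By Lemma \ref{dichotomy} with $q=\infty$, these trajectories are bounded uniformly in $j$. In particular $x(\cdot)$ is bounded. Shift them so that they end at time $0$. A subsequence converges to a bounded trajectory on $(-\infty,0]$ that ends at $x(0)$. Thus $x(0)\in E$.

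\item[\bf Step 3:] Conclusion.

A point $x\in D$ can be steered to $\bar x$ and kept there. This trajectory lies in $W$, and also in $E$, because it has a bounded past. Moreover $D\subset\overline{\OC^+(\bar x)}\subset\overline{\OC^+(x)}$. So $D$ lies in a control set. Each point of that control set belongs to $E$ by Step 2. It also belongs to $W$, since it can be steered arbitrarily close to $\bar x$. Hence $D$ is a control set. The others lie in $E\setminus D=E\setminus W$, which has empty interior by Step 1.
\end{itemize}
\end{proof}

\subsection{The possible control sets}

The following maximum principle links the remaining control sets with the extremals. It is essential that the covector is bounded.

\begin{lemma}\label{pmp}
Let $x$ be a solution with control $u$, bounded on $[0,\infty)$, with $x(0)\notin W$. Then there is a bounded $p$ such that $(x,u,p)$ is an extremal on $[0,\infty)$.
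\end{lemma}

\begin{proof}
If $L^u=\{0\}$, then $W=\R^n$ by Lemma \ref{bounded}, and there is nothing to prove. For $v\in\UC$ put $\Phi(v):=y^u(0)$, where $y$ is the solution with control $v$ that is bounded on $[0,\infty)$ and has $y^s(0)=x^s(0)$. For $\alpha\in L^\infty$, let $\xi_\alpha$ be the bounded solution on $[0,\infty)$ of
$$\dot\xi=D_xF(x,u)\xi+G(x)\alpha,\qquad\xi^s(0)=0.$$
If $v=u+\alpha\in\UC$, we apply Lemma \ref{dichotomy} first to $y-x$ and then to $y-x-\xi_\alpha$, and obtain
$$\Phi(u+\alpha)=\Phi(u)+\xi_\alpha(0)+O(\|\alpha\|_\infty^2).$$

We claim that $0$ is not interior to the convex set $\mathcal S:=\{\xi_{v-u}(0):v\in\UC\}\subset L^u$. Otherwise there are a basis $(f_i)$ of $L^u$ and controls $v_i^\pm$ with $\xi_{v_i^\pm-u}(0)=\pm f_i$. For small $s=\sum s_if_i$, the function
$$v_s:=u+\sum_i|s_i|\left(v_i^{\operatorname{sgn}s_i}-u\right)$$
belongs to $\UC$. For a small $r>0$ we then have $|\Phi(v_s)-\Phi(u)-s|\leq r/2$ on $|s|\leq r$. Let $v_{s,T}$ be equal to $v_s$ before time $T$ and to $\bar u$ afterwards. Since $\Phi$ is uniformly continuous on $\UC$, for large $T$ we have $|\Phi(v_{s,T})-\Phi(v_s)|\leq r/2$ on the same ball. By Brouwer's theorem, the map $s\mapsto s-\Phi(v_{s,T})+\Phi(u)$ has a fixed point. For this $s$, the solution from $x(0)$ with control $v_{s,T}$ is bounded, and therefore tends to $\bar x$. Hence $x(0)\in W$, a contradiction.

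Thus some nonzero functional $l$ on $L^u$ is nonpositive on $\mathcal S$. The argument of Lemma \ref{bounded}(b), applied to $\dot p=-p\,D_xF(x,u)$, gives a bounded solution with $p(0)|_{L^u}=l$. By Lemma \ref{dichotomy} with $q=1$, it is integrable and tends to $0$. Integrating the derivative of $p\,\xi_{v-u}$, we get
$$\int_0^\infty p\,G(x)(v-u)=-l\,\xi_{v-u}(0)\geq0\qquad\mbox{ for all }v\in\UC,$$
which implies the minimum condition.
\end{proof}

\begin{lemma}\label{reduction}
It holds that:
\begin{itemize}
\item[(a)] Every control set $D'\neq D$ contains the trajectory of a $\lambda$-extremal on a positive half-line, for some $\lambda\in\Lambda$ with a cycle that meets $E\setminus W$.
\item[(b)] If $\lambda$ is rigid, its cycles are control sets contained in $\partial E$. No other control set contains the trajectory of a $\lambda$-extremal on a positive half-line.
\end{itemize}
\end{lemma}

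\begin{proof}
(a) Take a trajectory that remains in $D'$. It lies in the compact set $E\setminus W$, and so does its limit set. Now apply Lemma \ref{pmp} and Proposition \ref{limit}.

(b) We first show that, for a $\lambda$-extremal satisfying (\ref{rigid}),
\begin{equation}\label{trap}
E\cap\overline{\OC^+(x(0))}\subset\overline{\{x(t):t\geq0\}}.
\end{equation}
Let $y_j=\varphi(t_j,x(0),v_j)$ converge to $\gamma_v(0)\in E$, and fix $L>0$. Continue the $j$-th trajectory with the control $v(\cdot-t_j)$ up to a time $T_j\in\ell\N$ with $L\leq T_j-t_j\leq L+\ell$. For large $j$ its endpoint has norm at most $K$. By (\ref{rigid}) and (\ref{decay}),
$$|y_j-x(t_j)|^q\leq C_1(1+8K^3)\,\rme^{-\lambda L/2}.$$
Since $L$ is arbitrary, (\ref{trap}) follows.

Now let a control set $D'$ contain the trajectory of a $\lambda$-extremal. Applying (\ref{trap}) at later and later time origins, we see that $D'$ lies in the limit set of this trajectory. Hence it lies in a cycle of $\lambda$, and by maximality it equals that cycle. In particular, the control set that contains a given cycle of $\lambda$ is the cycle itself.

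Finally, let $T\to\infty$ in (\ref{rigid}). It follows that only one trajectory bounded in positive time starts from each point of a cycle. At an interior point of $E$, on the other hand, two constant controls with different velocities give two different short arcs in $E$, and both have bounded continuations. So the cycles lie in $\partial E$.
\end{proof}

\medskip

To tell the cycles apart we use the following fact about the linear system. It requires only (H0).

\begin{lemma}\label{linear}
For $i=1,2$, let $p_i\neq0$ solve $\dot p=-pA$, with $\rme^{\lambda_it}p_i(t)$ periodic for some $\lambda_i>0$. Let $u_i(t)$ minimize $p_i(t)B$ on $\Omega$. If the periodic solutions $\gamma^0_{u_1}$ and $\gamma^0_{u_2}$ lie in the same control set of $\Sigma_0$, then $u_2$ is a time shift of $u_1$.
\end{lemma}

\begin{proof}
By (H0) the analytic functions $p_iBe$ are not identically zero, so the minimizers are unique almost everywhere. Write $\gamma_i=\gamma^0_{u_i}$. A solution $y$ with control $v$ and $y(0)=\gamma_1(0)$ satisfies
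$$p_1(t)(y(t)-\gamma_1(t))=\int_0^tp_1B(v-u_1)\geq0.$$
Multiply by $\rme^{\lambda_1t}$, reduce $t$ modulo the period and let $y(t)$ approach $\gamma_2(0)$. We find $s$ such that
$$0\leq p_1(s)(\gamma_2(0)-\gamma_1(s))=-\int_s^\infty p_1(t)B\left(u_2(t-s)-u_1(t)\right)dt.$$
The integrand is nonnegative. Hence $u_2(t-s)=u_1(t)$ for almost all $t\geq s$ and, by periodicity, for almost all $t$.
\end{proof}

\medskip

We are now ready for the classification.

\begin{theorem}\label{main}
Assume (H0) and (H1). There are $\ep_0,C>0$ such that, whenever $\|R\|\leq\ep_0$:
\begin{enumerate}
\item $\Sigma_R$ has exactly one control set $D$ with nonempty interior. If a trajectory is bounded in positive time and $D$ cannot be reached from its initial point, then it converges to an equilibrium $x_v$, $v\in\VC$, or to a periodic orbit $\Gamma_\lambda$, $\lambda\in\Lambda_c$.
\item If (H2) holds, or if $R=0$, the control sets of $\Sigma_R$ are exactly
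$$D,\qquad\{x_v\}\;\;(v\in\VC),\qquad\Gamma_\lambda\;\;(\lambda\in\Lambda_c),$$
and all of them except $D$ lie on the boundary of $\overline D$.
\item The sets $\overline D$, $\{x_v\}$ and $\Gamma_\lambda$ are within Hausdorff distance $C\|R\|$ of those of $\Sigma_0$. The points $x_v$, $v\in\VC$, are distinct. If (H3) holds, so are the orbits $\Gamma_\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from Proposition \ref{interior}, Lemma \ref{pmp} and Proposition \ref{limit}. Under the assumptions of item 2, every $\lambda\in\Lambda$ is rigid by Proposition \ref{rigidity}, so Lemma \ref{reduction} gives the list.

The estimates in item 3 come from Lemma \ref{bounded} and Proposition \ref{periodic}. By them, it suffices to check distinctness for $R=0$. Each $v\in\VC$ is the unique minimizer of some $\omega B$, so the points $-A^{-1}Bv$ are distinct. Under (H3), the orbits $\Gamma_\lambda^0$ are distinct by Lemma \ref{linear}.
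\end{proof}

\begin{remark}
For one input, $\VC$ consists of the two ends of $\Omega$ if $A$ has a positive real eigenvalue, and is empty otherwise. Each $\Gamma_\lambda$ consists of two arcs. For $n=2$, $R=0$ and an unstable focus, we recover the two control sets of \cite{ADM}.

If $A$ is stable, then $D=E$ is the only control set. Reversing time does not change $E$. So if $-A$ satisfies (H1) and (H2), the cycles of the reversed system lie on $\partial D$, as for the stable focus in \cite{ADM}.
\end{remark}

\subsection{The resonant case}\label{secres}

Let $\lambda\pm i\mu$ be an unstable complex pair and suppose that $A$ has an eigenvalue $\nu$ with $\re\nu=\lambda/2$. Let $\zeta$ be an eigenvector for $\nu$, real if $\nu$ is real, and put $\tau:=2\pi/\mu$. We impose the nondegeneracy condition
\begin{itemize}
\item[(N)] the eigenvalue $\rme^{\tau\lambda}$ of $\rme^{\tau A}$ is double, the others are simple, and $(A,B\Delta)$ is controllable for every difference $\Delta$ of two distinct vertices of $\Omega$.
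\end{itemize}
The number $\beta:=\rme^{\tau(\nu-\lambda/2)}$ has modulus $1$. It equals $1$ if $\nu$ is real. Otherwise (N) gives $\beta^2\neq1$.

Let $H(x,u)=h_0(x)+\sum u_ih_i(x)$, where the $h_i$ are $C^3$ and bounded together with their derivatives up to order three. In this subsection $R=\ep H$, and the constants may also depend on $H$. Define the real number
$$\IC(H):=\int_0^\tau\omega(\mu t)\,D_x^2H\big(\gamma^0_\lambda(t),u^0_\lambda(t)\big)(\zeta,\bar\zeta)\,dt.$$

\begin{theorem}\label{resonance}
Assume (H0), (H1) and (N). For all sufficiently small $\ep>0$, the system $\Sigma_{\ep H}$ satisfies:
\begin{enumerate}
\item If $\IC(H)>0$, then $\Gamma_\lambda$ is a control set, contained in the boundary of $\overline D$.
\item If $\IC(H)<0$, then $\Gamma_\lambda\subset\inner D$.
\end{enumerate}
Suppose also that $\lambda$ is the only element of $\Lambda_c$ at which (H2) fails. Then, in case 1, the control sets are those listed in Theorem \ref{main}. In case 2 they are those listed there, with $\Gamma_\lambda$ removed.
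\end{theorem}

We prove below that $\lambda$ is rigid in case 1, and that $\Gamma_\lambda\subset D_0$ in case 2. All the assertions then follow from Lemma \ref{reduction} and Proposition \ref{rigidity}.

\subsubsection{The case $\IC(H)>0$}

\begin{proposition}
If $\IC(H)>0$, then $\lambda$ is rigid for $\Sigma_{\ep H}$ for all small $\ep>0$.
\end{proposition}

\begin{proof}
For a $\lambda$-extremal on a positive half-line, consider the quadratic forms $g_t(\eta):=(p/w)\,D^2_xH(x,u)(\eta,\eta)$. Let $g^0_t$ be the corresponding $\tau$-periodic forms along $\gamma^0_\lambda$. The maps $U_s:=\rme^{s(A-\lambda/2)}$ are isometries of $L_{\lambda/2}$.

\begin{itemize}
\item[\bf Step 1:] There is $\ell\in\N$, independent of $\ep$, such that for all large $t$,
\begin{equation}\label{average}
\int_0^\ell g_{t+s}(U_s\eta)\,ds\geq|\eta|^2\qquad\mbox{ for all }\eta\in L_{\lambda/2}.
\end{equation}

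If $\nu$ is real, then $U_s\eta=\eta$ is a multiple of $\zeta$. Otherwise $U_s\eta=\re(\rme^{is\im\nu}\zeta')$ for a complex multiple $\zeta'$ of $\zeta$, and
$$g^0_{t+s}(U_s\eta)=\tfrac12g^0_{t+s}(\zeta',\bar\zeta')+\tfrac12\re\left(\rme^{2is\im\nu}g^0_{t+s}(\zeta',\zeta')\right).$$
The integrals of the last term over successive periods are the real parts of a geometric progression with ratio $\beta^2\neq1$, so their partial sums are bounded. In both cases
$$\int_0^\ell g^0_{t+s}(U_s\eta)\,ds\geq(\kappa\,\ell\,\IC(H)-C)|\eta|^2$$
uniformly in $t$. Choose $\ell$ so that the factor is at least $3$. By Proposition \ref{periodic}, for small $\ep$ the inequality holds with factor $2$ along $\Gamma_\lambda$. Since $D^2_xH$ is affine in $u$, Proposition \ref{limit} gives (\ref{average}).

\item[\bf Step 2:] The quadratic term is coercive.

Move the time origin so that (\ref{average}) holds for $t\geq0$, and take $T\in\ell\N$. Put
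$$\eta=w^{1/2}\xi,\qquad S=\sum w_ka_k^2,\qquad Z=\sum w_k|\xi|_k^2,\qquad\Upsilon=b_T+S+\ep^2Z.$$
By (\ref{weighted}), the function $h=|\dot\eta-(A-\lambda/2)\eta|$ satisfies $\sum h_k^2\leq C\Upsilon$. Write $\eta=\eta'+\eta''$, with $\eta'\in L_{\lambda/2}$ and $\eta''$ in the invariant complement. On this complement $A-\lambda/2$ is hyperbolic, so $\sum|\eta''|_k^2\leq C\Upsilon$ by Lemma \ref{dichotomy}.

Define $\hat\eta(j\ell+s):=U_s\eta'(j\ell)$ for $0\leq s<\ell$. On each of these intervals, $|\eta'-\hat\eta|$ is at most the integral of $h$ over that interval. Thus $\sum|\eta-\hat\eta|_k^2\leq C\Upsilon$. By (\ref{average}), $\int_0^Tg_t(\hat\eta)\,dt\geq\kappa\sum|\hat\eta|_k^2$. The Cauchy--Schwarz inequality now gives
$$\int_0^Tp\,D^2_xH(x,u)(\xi,\xi)=\int_0^Tg_t(\eta)\,dt\geq\kappa Z-C\Upsilon.$$

\item[\bf Step 3:] Conclusion.

Fix an admissible $q\in(2,3]$. By Taylor's formula,
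$$\left|\mathcal{N}-\tfrac{\ep}{2}D^2_xH(x,u)(\xi,\xi)\right|\leq C\ep\left(\min(|\xi|^2,|\xi|^3)+|\xi||v-u|\right).$$
The minimum is at most $|\xi|^q$, and (\ref{lq}) gives $\sum w_k|\xi|_k^q\leq C(b_T+S)$. Hence (\ref{identity}), Lemma \ref{growth} and Step 2 imply
$$Cb_T\geq\kappa S+\kappa\ep Z-C\ep\Upsilon-C\ep\sqrt{SZ}.$$
The last term is at most $\kappa S/2+C\ep^2Z$ in modulus. For small $\ep$ we conclude that $\ep Z\leq Cb_T$, which gives (\ref{rigid}) with exponent $2$.
\end{itemize}
\end{proof}

\subsubsection{The case $\IC(H)<0$}

Here we excite the resonant mode slowly, by moving one switching time in each period. The second-order gain grows with the number of periods used, while the cost of the excitation decreases.

\begin{proposition}
If $\IC(H)<0$, then $\Gamma_\lambda\subset D_0$ for $\Sigma_{\ep H}$, for all small $\ep>0$.
\end{proposition}

\begin{proof}
Let $(\gamma,u,p)$ be the periodic $\lambda$-extremal, with period $\tau_\ep=\tau+O(\ep)$. Put the time origin at a switching, normalize $w(0)=1$, and set
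$$\Delta:=u(0^-)-u(0^+),\qquad b:=G(\gamma(0))\Delta,\qquad V:=\ker p(0),\qquad t_j:=j\tau_\ep.$$
Both $u(0^-)$ and $u(0^+)$ are minimizers at time $0$, so $b\in V$. It is enough to show that every sequence $\ep\to0$ has a subsequence along which the conclusion holds. We may therefore assume that $\Delta$ is fixed and that $\theta(0)$ converges. We shift the linear extremal accordingly, which does not change $\IC(H)$.

\begin{itemize}
\item[\bf Step 1:] The first variation.

Let $Y(t,t')$ be the transition matrix of $\dot\xi=D_xF(\gamma,u)\xi$, and let
$$M:=w(\tau_\ep)^{1/2}Y(\tau_\ep,0)=M_0+O(\ep),\qquad M_0:=\rme^{\tau(A-\lambda/2)}.$$
Since $p(\tau_\ep)=w(\tau_\ep)p(0)$, we have $p(0)M=w(\tau_\ep)^{-1/2}p(0)$. Hence $V$ is invariant under $M$. The characteristic polynomial $\chi(X)=\sum_{i=0}^{n-1}\chi_iX^i$ of $M|_V$ is that of $M$ divided by $X-w(\tau_\ep)^{-1/2}$. Its coefficients are therefore within $O(\ep)$ of their limits, and $\chi(\beta)=O(\ep)$.

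The limit of $V$ is the sum of a line in $L_\lambda$ and the invariant complement of $L_\lambda$. By (N), $M_0$ has $n-1$ distinct eigenvalues on this hyperplane, and $B\Delta$ has a nonzero component along each eigendirection. So the limit of the pair $(M|_V,b)$ is controllable, and so is this pair for small $\ep$.

Let $T=t_N$ with $N\geq n$. For small $s=(s_1,\dots,s_{N-1})$, let $P(s)$ be the point reached from $\gamma(0)$ at time $T$ when the switching at $t_j$ is moved to $t_j+s_j$. The map $P$ is $C^2$ and $P(0)=\gamma(0)$. The first variation of the trajectory is $\xi_s(t)=\sum_{t_j<t}s_jY(t,t_j)b$. The normalized quantities
$$\sigma_j:=w(t_j)^{1/2}s_j,\qquad\eta_j:=w(t_j)^{1/2}\xi_s(t_j^+)$$
satisfy
\begin{equation}\label{recursion}
\eta_0=0,\qquad\eta_j=M\eta_{j-1}+\sigma_jb.
\end{equation}
Thus the image of $dP(0)$ is $V=\ker p(T)$, and $s\in\ker dP(0)$ if and only if $\eta_{N-1}=0$.

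\item[\bf Step 2:] The second variation.

Define $Q(s):=p(T)\,d^2P(0)(s,s)$ and
$$\QC_\ep(\eta):=\int_0^{\tau_\ep}p\,D^2_xH(\gamma,u)\big(Y(t,0)\eta,Y(t,0)\eta\big)\,dt.$$
By Proposition \ref{periodic}, the forms $\QC_\ep$ converge to a form $\QC_0$. Since $\re\nu=\lambda/2$, its complexification satisfies $\QC_0(\zeta,\bar\zeta)=\IC(H)$.

Apply (\ref{identity}) to the variation $hs$, multiply by $2/h^2$ and let $h\to0$. The left side tends to $Q(s)$. On the right side there are three contributions.

The first integral contributes between $\kappa\sum\sigma_j^2$ and $C\sum\sigma_j^2$. The lower bound is Lemma \ref{growth}, applied to each switching separately. The upper bound holds because $(p/w)G(\gamma)\Delta$ is uniformly Lipschitz and vanishes at each $t_j$.

The term $R(y,u)-R(\gamma,u)-D_xR(\gamma,u)\xi$ contributes
$$\ep\int_0^Tp\,D_x^2H(\gamma,u)(\xi_s,\xi_s)=\ep\sum_j\QC_\ep(\eta_j).$$

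The term $(G(y)-G(\gamma))(v-u)$ is supported on the intervals between $t_j$ and $t_j+hs_j$. There $|\xi|\leq C|h|(|\xi_s(t_j^+)|+|s_j|)+o(h)$, so this term contributes at most $C\ep\sum|\sigma_j|(|\eta_j|+|\sigma_j|)$ in modulus.

Consequently, with constants independent of $N$ and $\ep$,
\begin{equation}\label{second}
\sum_j\left(\kappa\sigma_j^2-C\ep^2|\eta_j|^2\right)\leq Q(s)-\ep\sum_j\QC_\ep(\eta_j)\leq C\sum_j\left(\sigma_j^2+\ep^2|\eta_j|^2\right).
\end{equation}

\item[\bf Step 3:] For a suitable $N$, the form $Q$ takes both signs on $\ker dP(0)$.

For $0\leq i\leq n-2$ put $b_i:=\sum_{k=i+1}^{n-1}\chi_kM^{k-i-1}b$. Then $b_{n-2}=b$ and $b_{i-1}=Mb_i+\chi_ib$. By the Cayley--Hamilton theorem, $Mb_0+\chi_0b=0$. It follows that, for any scalar sequence $(y_j)$,
$$\eta_j=\sum_{i=0}^{n-2}y_{j+i}\,b_i\qquad\mbox{ and }\qquad\sigma_j=\sum_{i=0}^{n-1}\chi_i\,y_{j-1+i}$$
solve the recursion in (\ref{recursion}). If $(y_j)$ is real and supported in $[n,N-2]$, they define an element of $\ker dP(0)$. We put $L:=\ep^{-3/4}$ and take $N\geq2L+n+2$.

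First let $(y_j)$ have a single nonzero term, equal to $1$. Then $\sum\sigma_j^2\geq1$ and $\sum|\eta_j|^2\leq C$. By (\ref{second}), $Q\geq\kappa-C\ep>0$.

Next, fix a Lipschitz function $f\not\equiv0$ supported in $[1,2]$, and take $y_j=f(j/L)\re\beta^j$. Only $O(L)$ of the $\sigma_j$ and $\eta_j$ are nonzero. Since $\chi(\beta)=O(\ep)$ and $\ep\leq1/L$, we have, uniformly in $j$,
$$\sigma_j=O(1/L),\qquad\eta_j=f(j/L)\re(\beta^j\zeta')+o(1),\qquad\zeta':=\lim_{\ep\to0}\sum_i\beta^ib_i.$$
The limits of the $b_i$ are linearly independent by controllability, so $\zeta'\neq0$. The recursion for the sequence $\beta^j$ shows, in the limit, that $M_0\zeta'=\beta\zeta'$. By (N), $\zeta'$ is a multiple of $\zeta$.

If $\nu$ is real, then $\zeta'$ is real and $\QC_0(\re(\beta^j\zeta'))=\QC_0(\zeta')<0$. Otherwise
$$\QC_0(\re(\beta^j\zeta'))=\tfrac12\QC_0(\zeta',\bar\zeta')+\tfrac12\re\left(\beta^{2j}\QC_0(\zeta',\zeta')\right).$$
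The first term is negative, and $\sum_jf(j/L)^2\beta^{2j}=O(1)$ by summation by parts. In both cases $\sum\QC_\ep(\eta_j)\leq-\kappa L$ for small $\ep$. By (\ref{second}),
$$Q\leq-\kappa\ep L+C/L+C\ep^2L=-\kappa\ep^{1/4}+O(\ep^{3/4})<0.$$

\item[\bf Step 4:] Conclusion.

We use the standard second-order openness argument in corank one \cite[Chapter 20]{AS}. By Step 3 there are $s',s''\in\ker dP(0)$ with $Q(s')=0$ and $Q(s',s'')\neq0$. For $a\in\R$ and $r$ in a fixed complement of $\ker dP(0)$, consider
$$\Theta_h(r,a):=h^{-2}\left(P\left(h(s'+as'')+h^2r\right)-P(0)\right).$$
As $h\to0$, these maps converge in $C^1$ on compact sets to
$$\Theta_0(r,a)=dP(0)r+\tfrac12d^2P(0)(s'+as'',s'+as'').$$
Since $Q(s')=0$, the map $\Theta_0$ has a zero with $a=0$. Since $Q(s',s'')\neq0$, this zero is nondegenerate. Hence $\Theta_h$ has a nondegenerate zero for small $h$. That is, there is a small $s$ with $P(s)=\gamma(0)$ and $dP(s)$ surjective.

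By the implicit function theorem, any point of some neighborhood of $\gamma(0)$ can be steered to any other. This neighborhood meets $D_0$, because $\gamma(0)\in E=\overline{D_0}$. Therefore $\gamma(0)\in D_0$, and the whole periodic orbit lies in $D_0$.
\end{itemize}
\end{proof}

\begin{remark}\label{cubic}
Both signs occur for every resonant system. Let $\pi_\lambda$ denote the projection onto $L_\lambda$. Take a smooth $H$, independent of $u$ and with compact support, such that
$$H(x)=|\pi_{\lambda/2}x|^2\,\pi_\lambda x\qquad\mbox{ for }|x|\leq K.$$
Then $\IC(H)=2|\zeta|^2\int_0^\tau\omega\gamma^0_\lambda\,dt$, where $\omega=\omega(\mu t)$. The periodic function $\omega\gamma^0_\lambda$ has derivative $\lambda\,\omega\gamma^0_\lambda+\omega Bu^0_\lambda$, and $\omega$ has mean zero. Hence
$$\lambda\int_0^\tau\omega\gamma_\lambda^0\,dt=\int_0^\tau\omega B(\bar u-u^0_\lambda)\,dt>0.$$
Thus $\IC(H)>0$ and $\IC(-H)<0$. Theorem \ref{resonance} says nothing about perturbations with $\IC=0$.
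\end{remark}

\subsection{The linear systems with robust control sets}

The \emph{type} of $\Sigma_R$ is the pair formed by the number of its one-point control sets and the number of its other control sets. Either number may be infinite. We say that $\Sigma_0$ is \emph{robust} if all the systems $\Sigma_R$ with $\|R\|$ small enough have the same type.

\begin{theorem}\label{criterion}
An LCS satisfying (H0) is robust if and only if it satisfies (H1), (H2) and (H3). Its type is then $(\#\VC,\,1+\#\Lambda_c)$.
\end{theorem}

\begin{proof}
Sufficiency and the formula for the type follow from Theorem \ref{main}. For necessity, we begin with two observations.

First, the control generated by a left eigenvector of frequency $\mu>0$ has minimal period $2\pi/\mu$. Indeed, the phases at which a given vertex is the unique minimizer form a single arc of the circle, and by (H0) this arc is not the whole circle. So distinct frequencies imply (H3).

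Second, by (H0) the matrix $A$ is similar to a companion matrix. Hence any small change of its spectrum that respects conjugation is produced by a small change of $A$.

Assume now that $\Sigma_0$ is robust. All nearby LCSs satisfy (H0), are robust and have the same type. Some of them satisfy (H1)--(H3), so this type is finite.

\begin{itemize}
\item[\bf Step 1:] (H1) holds.

Suppose that a real unstable eigenvalue is multiple. Two of its copies can be split into two real eigenvalues or into a complex pair. This gives nearby systems that satisfy (H1)--(H3) and have different values of $\#\Lambda_c$, which is impossible.

If (H1) fails in any other way, some nearby LCS has eigenvalues $\lambda+i\mu_0$ and $\lambda+i\mu_1$, where $\lambda>0$, $\mu_0>\mu_1\geq0$ and $\mu_1/\mu_0$ is rational. Let $p_0,p_1$ be nonzero real adjoint solutions belonging to these eigenvalues. For $s\in[0,1]$, let $u_s$ minimize $((1-s)p_0+sp_1)B$. The controls $u_s$ have a common period. By dominated convergence, they depend continuously on $s$ in $L^1$ of that period.

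There are only finitely many control sets. By Lemma \ref{linear}, the $u_s$ therefore fall into finitely many classes modulo time shifts. These classes are compact and disjoint, so by connectedness there is only one. But $u_0$ has minimal period $2\pi/\mu_0$, while $u_1$ is constant or has minimal period $2\pi/\mu_1$. This is a contradiction.

\item[\bf Step 2:] (H2) holds.

Suppose that it fails at $\lambda\in\Lambda_c$. Keep the real parts $\lambda$ and $\lambda/2$ fixed, and move the other real parts, the frequencies and $B$ slightly. We obtain an LCS that satisfies (H1), (H3) and (N), and for which (H2) fails only at $\lambda$. By Theorem \ref{main} with $R=0$, its type is $(\#\VC,1+\#\Lambda_c)$. By Theorem \ref{resonance} and Remark \ref{cubic}, it has arbitrarily small perturbations of type $(\#\VC,\#\Lambda_c)$. This contradicts robustness.

\item[\bf Step 3:] (H3) holds.

Otherwise two of the orbits $\Gamma^0_\lambda$ coincide. By Theorem \ref{main}, the second entry of the type of $\Sigma_0$ is then at most $\#\Lambda_c$. After a small change of the frequencies it equals $1+\#\Lambda_c$, a contradiction.
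\end{itemize}
\end{proof}

\section{Asymptotic behavior of control sets for small control ranges}

Let $f_0,\dots,f_m$ be $C^2$ vector fields on a smooth manifold $\mathcal{M}$ without boundary, and consider
\begin{flalign*}
&&\dot{x}=f_0(x)+\sum_{i=1}^mu_if_i(x), \;\;\;\;u\in\rho\,\Omega,\;\;\rho>0.&&\hspace{-1cm}\left(\Sigma^\rho\right)
\end{flalign*}
Near an equilibrium of $f_0$ we use coordinates centered at it. The \emph{linearization} is the LCS $\Sigma_0$ with $A=Df_0(0)$, $B=(f_1(0),\dots,f_m(0))$ and range $\Omega$. The control sets \emph{relative to} a closed ball $\mathcal{B}$ are defined as in Definition \ref{control}, using only the trajectories contained in $\mathcal{B}$.

\begin{theorem}\label{local}
It holds that:
\begin{enumerate}
\item Suppose that the linearization at an equilibrium of $f_0$ satisfies (H0), (H1) and (H2). Let $\mathcal{B}$ be a sufficiently small closed ball around it. For all small $\rho$, the control sets of $\Sigma^\rho$ relative to $\mathcal{B}$ are exactly one set with nonempty interior, one equilibrium for each $v\in\VC$, and one bang-bang periodic orbit for each $\lambda\in\Lambda_c$. These orbits are distinct if (H3) holds. After dilation by $1/\rho$, the closures of all these sets are within Hausdorff distance $O(\rho)$ of those of the linearization.
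\item Suppose that $\mathcal{M}$ is compact and that the chain recurrent set of $f_0$ consists of finitely many equilibria, each as in item 1. Then, for all small $\rho$, the control sets of $\Sigma^\rho$ on $\mathcal{M}$ are exactly the finitely many sets given by item 1.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $x=\rho y$ and $u=\rho v$. For a smooth function $\psi$ with compact support, let
$$R_\rho(y,v):=\psi(y)\Big(\rho^{-1}f_0(\rho y)-Ay+\sum_iv_i\left(f_i(\rho y)-f_i(0)\right)\Big).$$
Then $\|R_\rho\|=O(\rho)$, and the rescaled system coincides with $\Sigma_{R_\rho}$ where $\psi=1$.

Choose $\mathcal{B}$ so that $|f_0(x)-Ax|\leq\ep_1|x|$ on it, where $\ep_1$ is given by Lemma \ref{dichotomy} for $M=A$ and $q=\infty$. For small $\rho$, both the rescaled trajectories in $\mathcal{B}$ and the trajectories of $\Sigma_{R_\rho}$ satisfy $|\dot y-Ay|\leq\ep_1|y|+C$, with $C$ independent of $\rho$ and $\psi$. By Lemma \ref{dichotomy} and the argument of Step 2 in Proposition \ref{interior}, there are $K_1<K_2$, also independent of $\rho$ and $\psi$, such that for both systems:
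\begin{itemize}
\item every set with properties (a) and (b) lies in $\{|y|\leq K_1\}$;
\item every trajectory with both ends in $\{|y|\leq K_1+1\}$ stays in $\{|y|\leq K_2\}$.
\end{itemize}
Take $\psi=1$ on $\{|y|\leq K+K_2\}$. For small $\rho$, the two systems then have the same sets with properties (a) and (b), and hence the same control sets. Now apply Theorem \ref{main}.

2. Choose disjoint balls around the equilibria as in item 1. Let $D'$ have properties (a) and (b) for $\Sigma^\rho$. Consider a trajectory that starts at $x\in D'$ and ends within distance $\rho$ of $x'\in D'$, and a point $z$ on it. From its endpoint, jump to $x'$, move in $D'$ for one unit of time, return to within distance $\rho$ of $x$, and jump to $x$. This is a closed path through $z$ of duration at least $1$. It has two jumps of size at most $\rho$, and elsewhere its velocity differs from $f_0$ by $O(\rho)$.

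Fix $T>0$. Run this path repeatedly and sample it with time steps in $[T,2T]$. By Gronwall's inequality we obtain a chain for the flow of $f_0$ from $z$ to $z$, with jumps at most $C(T)\rho$. So, as $\rho\to0$, all such points $z$ accumulate only on the chain recurrent set of $f_0$. For small $\rho$, each of the trajectories considered therefore stays close to a single equilibrium. It follows that $D'$ lies in one of the balls and has properties (a) and (b) relative to it. The converse is immediate, so the control sets on $\mathcal{M}$ coincide with the relative ones.
\end{proof}

\begin{remark}
The reduction to $\Sigma_{R_\rho}$ in item 1 uses only the hyperbolicity of $A$. For system (\ref{example}) the eigenvalues are $2\pm i$ and $1$, and (H0), (H1) and (N) hold. Here $R_\rho=\rho^2aH$, with $H$ as in Remark \ref{cubic}. By Theorems \ref{main} and \ref{resonance}, for $a\geq0$ and small $\rho$ the control sets near the origin are $D$, two equilibria and one periodic orbit. For $a<0$ they are only $D$ and the two equilibria. Thus (H2) cannot be dropped from Theorem \ref{local}, even for polynomial systems in $\R^3$ with one input.
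\end{remark}

\end{document}
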